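\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{metatheorem*}{Metatheorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathbb{C}^+}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sharp Tail Laws for Heavy-Tailed Mechanistic Universality\\ under Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hodgkinson, Wang and Mahoney model the spectrum of a trained feature matrix by $\mu\boxtimes\rho$, where $\mu$ is the spectrum of the label covariance and $\rho$ is the reciprocal of a high-temperature Marchenko--Pastur (HTMP) law. Their main theorem gives a power law at infinity and an inverse Gamma law at zero for $\rho$, that is, for identity covariance. We find necessary and sufficient conditions on an arbitrary $\mu$ for the density of $\mu\boxtimes\rho$ to obey each law, with exact constants. The conditions test $\mu$ on intervals of an explicit length. They show that a density $\rho(x)\sim cx^{-1-a}$ with $a>1$ keeps its power law whenever $\mu$ has tail $o(t^{1-2a})$, and can lose it when the tail is $O(t^{1-2a})$. At zero, the rate of the inverse Gamma law is set by the harmonic mean of $\mu$, under a condition that is also sharp. For well-conditioned covariances, we prove that both laws give the correct eigenvalue counts at finite size, out to the extreme eigenvalues, which have Fr\'echet and Gumbel limits.
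\end{abstract}

\section{Introduction}

Matrices taken from trained neural networks often have heavy-tailed spectra, and exponents fitted to these spectra are used to assess models \cite{MM}. Hodgkinson, Wang and Mahoney \cite{HWM} proposed a random matrix account of this \emph{heavy-tailed mechanistic universality}. In their model, the limiting spectrum of a feature matrix is a free multiplicative convolution $\mu\boxtimes\rho$. The factor $\mu$ comes from the data, and the factor $\rho$ comes from the structure of the network.

Their main theorem \cite[Theorem 4.3]{HWM} identifies this limit and computes both tails of the density of $\rho$. Their informal summary attributes the same two laws to $\mu\boxtimes\rho$, which is the spectrum that one would observe. The theorem proves this only when $\mu$ is a point mass. We determine exactly when it is true. Our contributions are as follows.
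\begin{itemize}[leftmargin=5mm]
\item \textbf{Density Tails of Free Products.} Suppose that $\nu$ has finite mean and a density with a power or Gamma tail. For each prescribed tail of either kind with finite mean, we characterize the measures $\mu$ for which the density of $\mu\boxtimes\nu$ has that tail (Theorem~\ref{thm:general}).
\item \textbf{Beyond Identity Covariance.} For all HTMP parameters, we characterize the covariance spectra that preserve each of the two laws of \cite{HWM} (Theorem~\ref{thm:main}). No moments, density or bounded support are assumed of $\mu$.
\item \textbf{Sharp Thresholds and Finite Matrices.} We derive optimal conditions on the tails of $\mu$ (Corollary~\ref{cor:sharp}). We also extend both laws from the limit to the extreme eigenvalues of the matrix (Theorem~\ref{thm:finite}).
\end{itemize}
Section~\ref{sec:prior} reviews earlier work and Section~\ref{sec:model} fixes the model. The main results are in Section~\ref{sec:main}, their applications are in Section~\ref{sec:apps}, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

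\section{Heavy Tails and Free Convolution}
\label{sec:prior}

\paragraph{Approaches to spectral tails.} Three lines of work bear on the question; see also Table~\ref{tab:compare}.
\begin{itemize}[leftmargin=5mm]
\item \textbf{Regular Variation.} Hazra and Maulik \cite{HM} proved that regularly varying tails add under free additive convolution. The closest work to ours is that of Ko{\l}odziejek and Szpojankowski \cite{KS}, who described such tails through the $S$-transform and proved a free Breiman lemma. It implies that $\mu\boxtimes\rho$ inherits the tail index $a$ of $\rho$ if $\mu$ has a moment of order $a+1$. These results concern distribution functions. They give no pointwise information on densities, and they do not apply to the exponentially small tail at zero.
\item \textbf{Subordination.} The subordination theorem \cite{Biane,BB} reduces free convolution to a fixed point equation. Ji \cite{Ji} used it to bound the density of a free product by $O(1/x)$ under mild conditions, and to find square-root edges for a class of compactly supported factors. Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} showed that subordination functions locate the outliers produced by finitely many spikes.
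\item \textbf{Poisson Statistics.} High-temperature log-gases have Poisson statistics in the bulk \cite{BGP} and, for potentials such as $|x|^\alpha$, at the edge \cite{Lambert}. These models have no covariance. Lee and Schnelli \cite{LS} showed that the extreme eigenvalues of a deformed Wigner matrix can follow the order statistics of its diagonal part.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& \textbf{Non-Scalar} & \textbf{Power Law} & \textbf{Inverse Gamma} & \textbf{Extreme}\\
\textbf{Tail Result} & \textbf{Covariance} & \textbf{Density} & \textbf{Density} & \textbf{Eigenvalues}\\
\midrule
HTMP tails \cite{HWM} & $\times$ & $\checkmark$ & $\checkmark$ & $\times$\\
Free Breiman lemma \cite{KS} & $\checkmark$ & $\times$ & $\times$ & $\times$\\
Theorems~\ref{thm:main} and~\ref{thm:finite} & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
\bottomrule
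\end{tabular}
\caption{\label{tab:compare}Tail results that apply to the model of Section~\ref{sec:model}.}
\end{table}

\paragraph{An approach through local mass.} Far out in the tail, free convolution moves the mass of each factor as it would move an outlier. It also spreads that mass over a short interval, whose length is the imaginary part of a subordination function. We compute this length. Irregularities of $\mu$ on shorter scales disappear, while those on this scale remain visible in the density.

\begin{tcolorbox}
\begin{metatheorem*}[Theorem~\ref{thm:general}]
In the tail, the density of $\mu\boxtimes\nu$ is the sum of a contribution from each factor. It follows a prescribed law exactly when $\mu$ supplies the part that $\nu$ does not, on every interval of the length over which the convolution spreads mass.
\end{metatheorem*}
\end{tcolorbox}

\section{Modeling Framework}
\label{sec:model}

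\subsection{The Feature Matrix Model}

Fix $\kappa\in(0,\infty)$ and $\gamma\in(0,1)$, and put
\[
r=\frac{\kappa}{2\gamma},\qquad a=r-\frac\kappa2>0 .
\]
Let $y_1,\dots,y_N>0$ have joint density proportional to
\begin{equation}
\label{eq:ensemble}
\prod_{i}y_i^{a+\kappa/N-1}e^{-ry_i}\prod_{i<l}|y_i-y_l|^{\kappa/N}.
\end{equation}
Up to scale, their reciprocals form the high-temperature inverse-Wishart ensemble of \cite{HWM}. As in the proof of the main theorem there, a deterministic covariance $\Sigma_N$ enters through an independent Haar rotation $O_N$, which we take to be orthogonal:
\begin{equation}
\label{eq:model}
M_N=\Sigma_N^{1/2}O_N\operatorname{diag}(1/y_1,\dots,1/y_N)\,O_N^\top\Sigma_N^{1/2}.
\end{equation}
The empirical law of the $y_i$ converges to the HTMP law \cite{ABMV,TT}. In terms of Tricomi's function $U$, its density is
\[
h(y)=\frac{r}{\Gamma(1+\kappa/2)\Gamma(r)}\,\frac{(ry)^{a-1}e^{-ry}}{|U(\kappa/2,1-a,-ry)|^2}.
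\]
Let $\rho(x)=x^{-2}h(1/x)$. We use one symbol for a density and its measure. If the spectral distribution of $\Sigma_N$ tends to $\mu$, then that of $M_N$ tends to $\mu\boxtimes\rho$ by asymptotic freeness \cite{HWM,AGZ}.

The expansions of $U$ at zero and infinity \cite[\S13.2]{DLMF} give, for some $\epsilon>0$ and as $x,y\to\infty$,
\begin{equation}
\label{eq:isotropic}
\rho(x)=c_+x^{-1-a}\bigl(1+O(x^{-\epsilon})\bigr),\qquad h(y)\sim c_-y^{a+\kappa-1}e^{-ry},
\end{equation}
where
\[
c_+=\frac{r^a\,\Gamma(r)}{\Gamma(1+\kappa/2)\Gamma(a)^2},\qquad c_-=\frac{r^{a+\kappa}}{\Gamma(1+\kappa/2)\Gamma(r)}.
\]
These are the two laws of \cite[Theorem 4.3]{HWM}. We also use the formula \cite[Appendix E]{HWM}
\[
\int\frac{h(y)}{y+s}\,\dd y=r\,\frac{U(1+\kappa/2,2-a,rs)}{U(\kappa/2,1-a,rs)},\qquad s>0 .
\]
Expanding at $s=\infty$ shows that $h$ has mean $1$ and variance $(1+\kappa/2)/r$. Letting $s\to0$ shows that $\rho$ has mean $r/(a-1)$ when $a>1$.

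\subsection{Tail Profiles and Resolution}

For a probability measure $\sigma$ on $(0,\infty)$, let $m_\sigma$ be its mean and let $v_\sigma=\operatorname{Var}(\sigma)/m_\sigma^2$. Let $\check\sigma$ be its image under $t\mapsto1/t$. We write $\sigma\sim g$ if, near infinity, $\sigma$ has a density that is asymptotic to $g$. The phrase ``$\sigma\sim g$ at $0$'' has the analogous meaning.

\begin{definition}[\textsc{Profiles and Resolution}]
A \emph{profile} is a function $g(x)=Cx^pe^{-qx}$, $C>0$, that is either of \emph{Gamma type} ($q>0$, $p\in\mathbb R$) or of \emph{power type} ($q=0$, $p<-2$). Let $\eta(x)\asymp x^jg(x)$ for some $j\in[0,3]$, and let $\ell\ge0$. We write $\sigma\approx_\eta\ell\cdot g$ if
\begin{equation}
\label{eq:resolution}
\lim_{t\to\infty}\frac{\sigma\bigl((t,t+s\eta(t)]\bigr)}{s\,\eta(t)\,g(t)}=\ell\qquad\text{for every }s>0 .
\end{equation}
\end{definition}

By monotonicity, the convergence is locally uniform in $s$, so only the order of magnitude of $\eta$ matters. The relation $\sigma\sim g$ implies $\sigma\approx_\eta1\cdot g$, but \eqref{eq:resolution} can also hold for discrete measures. Conditions on intervals of fixed length play a similar role for classical convolution \cite{AFK}.

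\section{Heavy-Tailed Spectral Behavior under Covariance}
\label{sec:main}

\subsection{Density Tails of Free Products}

We begin with a result that does not depend on the HTMP form.

\begin{theorem}[\textsc{Density Criterion}]
\label{thm:general}
Let $\mu,\nu$ be probability measures on $(0,\infty)$, let $k,g$ be profiles, and suppose that $\nu\sim k$. If $\mu\boxtimes\nu\sim g$, then $m_\mu<\infty$, and also $v_\mu,v_\nu<\infty$ when $g$ is of Gamma type.

Assume these moment conditions. Put $(d_\mu,d_\nu)=(v_\mu,v_\nu)$ if $g$ is of Gamma type, and $(d_\mu,d_\nu)=(0,0)$ otherwise. Let $\mu^*$ be the image of $\mu$ under $t\mapsto m_\nu(t+m_\mu d_\nu)$, and define
\[
k^*(x)=\frac1{m_\mu}\,k\Bigl(\frac{x}{m_\mu}-m_\nu d_\mu\Bigr),\qquad
\tau=\lim_{x\to\infty}\frac{k^*(x)}{g(x)}\in[0,\infty],\qquad
\eta(x)=x^3k^*(x)+x^2g(x).
\]
Then
\[
\mu\boxtimes\nu\sim g\qquad\Longleftrightarrow\qquad \tau\le1\ \text{ and }\ \mu^*\approx_\eta(1-\tau)\cdot g .
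\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. The two contributions add even for exponential tails. This has no classical counterpart: a product of two independent exponential variables has a heavier tail than any exponential.

\subsection{Tail Behavior}

We can now state the main theorem. For $a\le1$, the law $\rho$ has infinite mean and its tail at infinity needs a separate argument. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[\textsc{Tails under Arbitrary Covariance}]
\label{thm:main}
Let $\mu$ be any probability measure on $(0,\infty)$, and let $C>0$. Write $m=m_\mu$, $\check m=m_{\check\mu}$ and $\check v=v_{\check\mu}$.
\begin{itemize}[leftmargin=5mm]
\item \textbf{Power Law at $\infty$.}
\begin{enumerate}[label=(\alph*)]
\item Let $a>1$ and $b>1$. Then $\mu\boxtimes\rho\sim Cx^{-1-b}$ if and only if $b\le a$ and, for some $\ell\ge0$,
\[
\mu\approx_\eta\ell\cdot t^{-1-b}\ \text{ with }\ \eta(t)=t^{2-a}+t^{1-b},\qquad
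C=c_+m^a\,\mathbf 1_{\{b=a\}}+\ell\Bigl(\frac r{a-1}\Bigr)^{b}.
\]
\item Let $a=1$. Then $\mu\boxtimes\rho\sim Cx^{-2}$ if and only if $m<\infty$, $C=c_+m$, and
\[
\mu\bigl((t,t+t/\log t]\bigr)=o\bigl(1/(t\log^2t)\bigr).
\]
\item Let $a<1$ and $b>0$. Then $\mu\boxtimes\rho\sim Cx^{-1-b}$ if and only if $b\le a$ and $\int\frac t{s+t}\,\mu(\dd t)\sim Ds^{-b'}$ as $s\to\infty$, where
\[
\frac1{b'}=1+\frac1b-\frac1a,\qquad
D^{1/b'}=\Bigl(\frac{\pi C}{\sin\pi b}\Bigr)^{1/b}\Bigl(\frac{\pi c_+}{\sin\pi a}\Bigr)^{-1/a}.
\]
For $b=a$, the condition says that $m<\infty$ and $C=c_+m^a$.
\end{enumerate}
\item \textbf{Inverse Gamma Law at $0$.} Let $g(y)=Cy^pe^{-qy}$ with $p\in\mathbb R$ and $q>0$. Then $\mu\boxtimes\rho\sim Cx^{-2-p}e^{-q/x}$ at $0$ if and only if $\check\mu$ has finite variance, the function
\[
k^*(y)=c_-\,\check m^{-a-\kappa}e^{r\check v}\,y^{a+\kappa-1}e^{-ry/\check m}
\]
satisfies $\tau:=\lim_{y\to\infty}k^*(y)/g(y)\le1$, and
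\[
\check\mu\approx_\eta(1-\tau)e^{-q\check m(1+\kappa/2)/r}\cdot g\qquad\text{with }\ \eta(y)=y^3k^*(y)+y^2g(y).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Taking $\mu=\delta_1$ recovers the HTMP tails of \cite[Theorem 4.3]{HWM}. The proof of (c) uses only the first estimate in \eqref{eq:isotropic}. It therefore also covers the other heavy-tailed case of that theorem, $\kappa=\infty$ and $\gamma=1$, with $a=1/2$ and $c_+=1/\pi$. For distribution functions, the relation between exponents in (c) is known from $S$-transform arguments; see \cite{KS} and \cite[Remark 3.2]{Ji}. The new assertion in (c) is the pointwise one.
\end{remark}

\section{Applications}
\label{sec:apps}

\subsection{Covariances That Preserve Both Laws}

The criteria yield simple conditions under which the exponents are those of the isotropic model.

\begin{corollary}[\textsc{Sharp Thresholds}]
\label{cor:sharp}
\leavevmode
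\begin{enumerate}[label=(\alph*)]
\item We have $\mu\boxtimes\rho\sim c_+m^ax^{-1-a}$ provided that
\[
m<\infty\quad(a<1),\qquad \mu((t,\infty))=o\Bigl(\frac1{t\log^2t}\Bigr)\quad(a=1),\qquad \mu((t,\infty))=o(t^{1-2a})\quad(a>1).
\]
\item If $\check m<\infty$ and $\mu((0,x))=o\bigl(x^{-1-2a-2\kappa}e^{-2r/(\check mx)}\bigr)$ as $x\to0$, then
\[
\mu\boxtimes\rho\sim c_-\,\check m^{-a-\kappa}e^{r\check v}\,x^{-1-a-\kappa}\exp\Bigl(-\frac r{\check mx}\Bigr)\quad\text{at }0 .
\]
\item None of the three $o$ conditions can be replaced by $O$, even if the constant factor in the conclusion is left free.
\end{enumerate}
\end{corollary}

In particular, both laws hold whenever $\mu$ is compactly supported in $(0,\infty)$. The rate at zero is then $r$ times the harmonic mean of $\mu$. For independent commuting factors it would be $r\min\operatorname{supp}\mu$.

For $a>2$, the counterexample in (c) has a finite moment of order $a+1$. The free Breiman lemma then gives a power law for the distribution function, although the density has none. Thus the density statement cannot be obtained by differentiating that lemma.

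\subsection{Extreme Eigenvalues}

Theorem~\ref{thm:main} lets $N\to\infty$ before moving into the tail. The next result, proved in Appendix~\ref{app:finite}, takes the two limits together. Let $\mathcal N_N^+(x)$ and $\mathcal N_N^-(x)$ count the eigenvalues of $M_N$ above and below $x$. With $\check m_N=N^{-1}\tr\Sigma_N^{-1}$, integrating the laws of Corollary~\ref{cor:sharp} suggests the counts
\[
E_N^+(x)=N\frac{c_+}a\Bigl(\frac mx\Bigr)^a,\qquad
E_N^-(x)=N\frac{c_-}r\,e^{r\check v}(\check m_Nx)^{1-a-\kappa}e^{-r/(\check m_Nx)} .
\]

\begin{theorem}[\textsc{Finite Matrices}]
\label{thm:finite}
Suppose that the spectra of the $\Sigma_N$ lie in a fixed compact subset of $(0,\infty)$, and that their spectral distributions tend to $\mu$. Let $x_N\to\infty$ for the sign $+$, or $x_N\to0$ for the sign $-$, and suppose that $E_N^\pm(x_N)\to E\in(0,\infty]$.
\begin{enumerate}[label=(\alph*)]
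\item If $E=\infty$, then $\mathcal N_N^\pm(x_N)/E_N^\pm(x_N)\to1$ in probability.
\item If $E<\infty$, then $\mathcal N_N^\pm(x_N)$ converges in law to a Poisson variable of mean $E$.
\end{enumerate}
In particular, $\mathbb P\bigl(\lambda_{\max}(M_N)\le tm(c_+N/a)^{1/a}\bigr)\to\exp(-t^{-a})$ for $t>0$, and
\[
\frac r{\check m_N\lambda_{\min}(M_N)}-\log N-(a+\kappa-1)\log\log N-r\check v+\log\bigl(\Gamma(1+\kappa/2)\Gamma(r)\bigr)
\]
converges to the standard Gumbel law.
\end{theorem}

\section{Conclusions}
\label{sec:conc}

We have characterized the covariance spectra for which the limit $\mu\boxtimes\rho$ of \cite{HWM} has the power law and the inverse Gamma law of its isotropic factor. The criteria also cover all other inverse Gamma laws, and all other power laws $Cx^{-1-b}$ except those with $b\le1\le a$ and $b<a$. In that range a covariance of infinite mean dominates, and we have not classified it. It would also be of interest to extend Theorem~\ref{thm:finite} to covariances whose condition number grows with $N$.

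\appendix

\section{Transforms and Subordination}
\label{app:sub}

If $\mu$ is a point mass, then $\mu\boxtimes\nu$ is a dilation of $\nu$, and Theorems~\ref{thm:general} and~\ref{thm:main} are immediate. In their proofs we therefore assume that no measure is a point mass. We write $\chi=\mu\boxtimes\nu$, and $c,K$ denote positive constants that may change from line to line.

For $\zeta\in\mathbb C\setminus[0,\infty)$, define
\[
T_\sigma(\zeta)=\int\frac t{\zeta-t}\,\sigma(\dd t),\qquad B_\sigma(\zeta)=\frac1\zeta+\frac1{\zeta T_\sigma(\zeta)} .
\]
If $m_\sigma=1$, then $\zeta T_\sigma=1+R_\sigma$ with $R_\sigma(\zeta)=\int t^2(\zeta-t)^{-1}\sigma(\dd t)$, and hence
\begin{equation}
\label{eq:BR}
B_\sigma=\frac1\zeta+\frac1{1+R_\sigma},\qquad
\Im B_\sigma=\frac{-\Im R_\sigma}{|1+R_\sigma|^2}-\frac{\Im\zeta}{|\zeta|^2}.
\end{equation}
The function $\zeta B_\sigma=1+1/T_\sigma$ maps the upper half-plane $\Cp$ into itself. So does $B_\sigma$. Indeed, $1/B_\sigma=\zeta-1/G$ for $G=\int(\zeta-t)^{-1}\sigma(\dd t)$, and $\Im(1/G)>\Im\zeta$ by the Cauchy--Schwarz inequality. Thus, for $\zeta\in\Cp$,
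\begin{equation}
\label{eq:pick}
0<\arg B_\sigma(\zeta)<\pi-\arg\zeta,\qquad\text{and}\qquad \Im B_\sigma(\zeta)\ge c_\sigma\frac{\Im\zeta}{|\zeta|^2}\quad\text{if }|\zeta|\ge1 .
\end{equation}
The last bound follows from the Nevanlinna representation of $B_\sigma$.

\begin{theorem}[\textsc{Subordination} {\cite{Biane,BB}}; see {\cite[Proposition 2.5]{Ji}}]
There are analytic self-maps $u,w$ of $\mathbb C\setminus[0,\infty)$ that preserve $\Cp$ and $(-\infty,0)$, satisfy $\arg u(z),\arg w(z)\ge\arg z$ on $\Cp$, and obey
\[
T_\chi(z)=T_\mu(u(z))=T_\nu(w(z)),\qquad u(z)w(z)=z\bigl(1+1/T_\chi(z)\bigr).
\]
\end{theorem}

In terms of $B$, these identities give
\begin{equation}
\label{eq:sub}
w=zB_\mu(u),\qquad u=zB_\nu(w),\qquad B_\chi(z)=B_\mu(u)B_\nu(w),\qquad zB_\chi(z)=wB_\nu(w).
\end{equation}

\begin{lemma}
\label{lem:sector}
As $z\to\infty$ in a sector $0<\epsilon\le\arg z\le\pi$, both $u$ and $w$ tend to infinity. If $m_\mu<\infty$, then $w/z\to1/m_\mu$ in the sector. On the negative axis this limit also holds when $m_\mu=\infty$. Moreover, $m_\chi=m_\mu m_\nu$, and if this is finite then $v_\chi=v_\mu+v_\nu$ in $[0,\infty]$.
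\end{lemma}
\begin{proof}
The maps $u,w$ preserve the sector, and $T_\chi(z)\to0$ there. Each $T_\sigma$ has no zero in the sector and tends to $-1$ at its vertex, so it is bounded away from zero on bounded subsets. Hence $u,w\to\infty$.

We have $B_\sigma\to1/m_\sigma$ in the sector by dominated convergence if $m_\sigma<\infty$, and on the negative axis by monotone convergence in general. With \eqref{eq:sub}, this proves the claims on $w/z$ and $m_\chi$. If the means are finite, dilate them to $1$. Then \eqref{eq:BR} gives $s(B_\sigma(-s)-1)\to v_\sigma$ as $s\to\infty$, and the third identity in \eqref{eq:sub} gives the last claim.
\end{proof}

The next lemma computes the density from a fixed point at a real parameter. It lets us avoid any a priori estimate on the boundary values of $u$ and $w$.

\begin{lemma}[\textsc{Real Fixed Points}]
\label{lem:fixed}
Put $\Phi_z(\zeta)=zB_\nu(zB_\mu(\zeta))$. Let $x>0$, and suppose that $\Phi_x$ maps a closed topological disc $\mathcal K\subset\Cp$ into its interior. Then $\Phi_x$ has a fixed point $u_x\in\mathcal K$, and $\chi$ has an analytic density $f$ near $x$. With $w_x=xB_\mu(u_x)$ and $\beta=B_\mu(u_x)B_\nu(w_x)$,
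\begin{equation}
\label{eq:density}
f(x)=-\frac{\Im T_\mu(u_x)}{\pi x}=\frac{\Im\beta}{\pi|x\beta-1|^2}.
\end{equation}
\end{lemma}
\begin{proof}
Brouwer's theorem gives $u_x$. The self-map $\Phi_x$ of $\Cp$ is not the identity, so $\Phi_x'(u_x)\ne1$ by the Schwarz lemma. The implicit function theorem gives fixed points $\tilde u(z)$ of $\Phi_z$, analytic near $x$, with $\tilde u(x)=u_x$ and $\Phi_z'(\tilde u(z))\ne1$.

Let $z\in\Cp$ be close to $x$. By \eqref{eq:pick}, $\Phi_z$ maps the sector $\{\arg z<\arg\zeta<\pi\}$ into itself. It is not the identity, so it has at most one fixed point there. Both $u(z)$ and $\tilde u(z)$ are such points, and hence they coincide. Thus $T_\chi=T_\mu\circ\tilde u$ continues analytically across $x$. Stieltjes inversion gives the first formula, and $T_\chi=1/(zB_\chi-1)$ gives the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

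\subsection{Estimates Near the Real Axis}

\begin{lemma}
\label{lem:key}
Let $m_\sigma=1$ and $\sigma\approx_\eta\ell\cdot g$, and fix $\delta\in(0,1)$. The following hold as $x\to\infty$, uniformly over $\zeta=x+iy$ with $\delta\eta(x)\le y\le x/\delta$.
\begin{enumerate}[label=(\alph*)]
\item $B_\sigma(\zeta)=1+o(1)$. If $g$ is of Gamma type, then $B_\sigma(\zeta)=1-v_\sigma/\zeta+o(1/x)$.
\item If also $y\le x^{1-\delta}$, then
\begin{gather}
\Im B_\sigma(\zeta)=\pi(\ell+o(1))\,x^2g(x)+O(y/x^2),\label{eq:imB}\\
c\bigl(\ell x^2g(x)+y/x^2\bigr)\le\Im B_\sigma(\zeta)\le K\bigl(x^2g(x)+y/x^2\bigr).\label{eq:twosided}
\end{gather}
Here $c$, $K$ and the constant in the $O$ term do not depend on $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $\eta=x^jg$. Summing \eqref{eq:resolution} over consecutive intervals gives $\sigma((t,\infty))=O(\int_t^\infty g)$. Let $J=[x/2,2x]$ for power type and $J=[x-1,x+1]$ for Gamma type. On $J$, both $g$ and $\eta$ vary by bounded factors. So every subinterval of $J$ of length at most $y$ has mass $O_\delta(yg(x))$. We estimate $R_\sigma(\zeta)$ and
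\[
-\Im R_\sigma(\zeta)=\int\frac{yt^2}{(t-x)^2+y^2}\,\sigma(\dd t).
\]

\emph{The integral over $J$.} Cut $J$ into pieces of length $y$. Its contribution to $R_\sigma$ is $O_\delta(x^2g(x)\log(2+|J|/y))$. This is $o(1)$ for power type and $o(1/x)$ for Gamma type. Its contribution to $-\Im R_\sigma$ is $O_\delta(x^2g(x))$, and the part with $|t-x|>Ly$ contributes $O_\delta(x^2g(x)/L)$ for $L\ge1$.

Suppose that $y\le x^{1-\delta}$ for power type, or $y\le1/x$ for Gamma type. On $|t-x|\le Ly$ we then have $t\sim x$, $g(t)\sim g(x)$ and $\eta(t)\sim\eta(x)$. Apply \eqref{eq:resolution} to pieces of length $\epsilon\eta(x)$ and let $\epsilon\to0$. This shows that the measures $\sigma(x+y\,\cdot)/(yg(x))$ tend vaguely to $\ell$ times Lebesgue measure. The part with $|t-x|\le Ly$ therefore contributes $(2\ell\arctan L+o(1))x^2g(x)$. Letting $L\to\infty$, we find that $J$ contributes $\pi(\ell+o(1))x^2g(x)$. For Gamma type with $y>1/x$, both the contribution of $J$ and $x^2g(x)$ are $o(y/x^2)$.

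\emph{The integral off $J$, power type.} Here
\begin{equation}
\label{eq:far}
\frac{t^2}{|\zeta-t|}\le2t\min(t/x,1),\qquad \frac{yt^2}{|\zeta-t|^2}\le4y\min(t^2/x^2,1).
\end{equation}
The first bound integrates to $o(1)$. By the tail bound on $\sigma$, the second integrates to $O(y/x^2+yxg(x)\log x)$. The last term is $o(x^2g(x))$ when $y\le x^{1-\delta}$.

\emph{The integral off $J$, Gamma type.} The range $t\le x/2$ contributes $(1+v_\sigma)/\zeta+o(1/x)$ to $R_\sigma$ by dominated convergence. It contributes at most $4(1+v_\sigma)y/x^2$ to $-\Im R_\sigma$. On the remaining range, $t>x/2$ and $|\zeta-t|\ge1$, so the two contributions are $O(e^{-cx})$ and $O(ye^{-cx})$.

Now \eqref{eq:BR} gives (a) and \eqref{eq:imB}. Combining \eqref{eq:imB} with the lower bound in \eqref{eq:pick} gives \eqref{eq:twosided}.
\end{proof}

The moment assertions of Theorem~\ref{thm:general} follow from Lemma~\ref{lem:sector}. By dilation, we assume from now on that $m_\mu=m_\nu=1$. Then $k^*(x)=k(x-d_\mu)$, and $\mu^*$ is the translate of $\mu$ by $d_\nu$. When their argument is omitted, $g$, $k^*$ and $\eta$ are evaluated at $x$. Both $\eta$ and $x^3g$ are $o(x^{1-\delta})$ for some $\delta>0$.

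If $g$ and $k$ are both of Gamma type, put $\Delta=1$ and let $\doteq$ denote equality up to $o(1)$. Otherwise, put $\Delta=x/4$ and let $\doteq$ denote equality up to $o(x)$. In all cases,
\begin{equation}
\label{eq:kshift}
\xi\doteq x-d_\mu\quad\Longrightarrow\quad k(\xi)=(1+o(1))k^*+o(g/x).
\end{equation}
The last term is needed only when $k$ is of Gamma type and $g$ is of power type. If $\tau<\infty$, then $\eta\asymp x^jg$ for some $j\in[2,3]$, and $k$ is of Gamma type whenever $g$ is. In that case $g$ and $\eta$ vary by bounded factors over distances $\Delta+O(1)$, and by factors $1+o(1)$ over distances $o(\Delta)$.

We apply Lemma~\ref{lem:key} to $\nu$ through the relation $\nu\approx_k1\cdot k$. In the proof of necessity we apply it to $\chi$ through $\chi\approx_g1\cdot g$.

\subsection{Sufficiency}

Assume that $\tau\le1$ and $\mu^*\approx_\eta(1-\tau)\cdot g$. Equivalently, $\mu\approx_\eta(1-\tau)e^{-qd_\nu}\cdot g$. For a small $\epsilon>0$, consider the rectangle
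\[
\mathcal K=\{u:\ |\Re u-x+d_\nu|\le\Delta,\quad \epsilon\eta\le\Im u\le\eta/\epsilon\}.
\]
The estimates below hold for $x\ge x_0(\epsilon)$, with constants independent of $\epsilon$.

Let $u\in\mathcal K$ and $w=xB_\mu(u)$. Since $x^2g\le\eta\le Kx^3g$, Lemma~\ref{lem:key} for $\mu$ gives
\[
\Re w\doteq x-d_\mu,\qquad c\bigl((1-\tau)x^3g+\epsilon xg\bigr)\le\Im w\le Kx^3g .
\]
By \eqref{eq:kshift}, $\Im w\ge k(\Re w)$, so the lemma applies to $\nu$ at $w$. For $\Phi_x(u)=xB_\nu(w)$ it gives
\[
\Re\Phi_x(u)\doteq x-d_\nu,\qquad \Im\Phi_x(u)\asymp x^3k(\Re w)+\frac{\Im w}x\asymp\eta .
\]
For the last comparison, use \eqref{eq:kshift} together with $\Im w/x\asymp x^2g$ if $\tau<1$, or with $x^3k^*\sim\eta$ if $\tau=1$. Hence, for a small fixed $\epsilon$ and all large $x$, $\Phi_x$ maps $\mathcal K$ into its interior.

The fixed point from Lemma~\ref{lem:fixed} satisfies $\Re u_x\doteq x-d_\nu$, so $e^{-qd_\nu}g(\Re u_x)\sim g$. Both $\Im u_x$ and $\Im w_x$ are $O(x^3g)$. Therefore \eqref{eq:imB} yields
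\[
\Im B_\mu(u_x)=\pi(1-\tau+o(1))x^2g,\qquad \Im B_\nu(w_x)=\pi(\tau+o(1))x^2g .
\]
Both $B_\mu(u_x)$ and $B_\nu(w_x)$ tend to $1$. Their product thus satisfies $\beta\to1$ and $\Im\beta\sim\pi x^2g$. By \eqref{eq:density}, $f(x)\sim g(x)$.

\subsection{Necessity}

Assume that $\chi\sim g$. Now $u=u(z)$ and $w=w(z)$ are the subordination functions at $z=x+iy$.

\emph{Step 1: $w\doteq z-d_\mu$, uniformly for $\eta\le y\le x$.} Lemma~\ref{lem:key} applies to $\chi$ at these points. Suppose that it also applies to $\nu$ at $w$, with $|w|\asymp x$. Then part (a), the identity $wB_\nu(w)=zB_\chi(z)$ and the relation $v_\chi=v_\mu+v_\nu$ give $w\doteq z-d_\mu$.

The supposition holds at $y=x$, where $w\sim z$ by Lemma~\ref{lem:sector}. It also holds whenever $|w-z+d_\mu|\le\Delta$, because $\arg w\ge\arg z$ then gives $\Im w\ge y/2\ge\eta/2\ge k(\Re w)$. So for large $x$, the bound $|w-z+d_\mu|\le\Delta$ holds at $y=x$, and wherever it holds it improves to $\Delta/2$. By continuity in $y$, it holds on the whole segment. This proves the claim.

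\emph{Step 2: the values of $B_\mu(u)$.} Fix $L>1$ and let $\eta\le y\le L\eta$. The constants in this step do not depend on $L$, once $x\ge x_0(L)$. Since $B_\chi(z)$ and $B_\nu(w)$ tend to $1$, so does $B_\mu(u)$. All three have positive imaginary part, and hence
\begin{equation}
\label{eq:add}
\Im B_\mu(u)+\Im B_\nu(w)\sim\Im B_\chi(z)=\pi(1+o(1))x^2g+O(y/x^2).
\end{equation}
It follows that $\Im w=\Im(zB_\mu(u))\le K(y+x^3g)$. Also $y/x^2\le L(xk^*+g)$. Thus \eqref{eq:imB} and \eqref{eq:kshift} give
\begin{equation}
\label{eq:Bnu}
\Im B_\nu(w)=\pi(1+o(1))x^2k^*+O(xg).
\end{equation}
Subtracting \eqref{eq:Bnu} from \eqref{eq:add}, we get $0<\Im B_\mu(u)=\pi x^2(g-k^*)+o(x^2(g+k^*))$. This forces $\tau\le1$, and
\begin{equation}
\label{eq:Bmu}
B_\mu(u)\to1,\qquad \Im B_\mu(u)=\pi(1-\tau+o(1))x^2g .
\end{equation}
Finally, use $u=zB_\nu(w)$ with Lemma~\ref{lem:key}(a) and \eqref{eq:Bnu}. For a constant $K_0$, we obtain
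\begin{equation}
\label{eq:ulocation}
\Re u\doteq x-d_\nu,\qquad (1+o(1))y\le\Im u\le(1+o(1))y+K_0\eta .
\end{equation}

\emph{Step 3: recovering $\mu$.} Fix $\zeta$ with $\Im\zeta>K_0+2$. Put $L=2\Im\zeta$ and $u_t=t-d_\nu+\eta(t)\zeta$. Consider the points $z=x+i\theta\eta(x)$ with $|x-t|\le\epsilon_t$ and $1\le\theta\le L$. Here $\epsilon_t$ is chosen to be $o(\Delta)$, but of larger order than both $\eta(t)$ and the error in the first relation of \eqref{eq:ulocation}. This is possible because $\eta=o(\Delta)$. At these points $\eta(x)\sim\eta(t)$ and $g(x)\sim g(t)$.

By \eqref{eq:ulocation}, for large $t$ the function $\Re(u(z)-u_t)$ has opposite signs on the sides $x=t\pm\epsilon_t$. Likewise, $\Im(u(z)-u_t)$ has opposite signs on the sides $\theta=1$ and $\theta=L$. The Poincar\'e--Miranda theorem gives a point with $u(z)=u_t$. Since $\Im u_t/|u_t|^2=o(t^2g(t))$, equations \eqref{eq:Bmu} and \eqref{eq:BR} show that
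\[
H_t(\zeta):=-\frac{\Im R_\mu(t-d_\nu+\eta(t)\zeta)}{\pi t^2g(t)}\longrightarrow1-\tau .
\]
The $H_t$ are positive harmonic functions on $\Cp$, and they converge to $1-\tau$ on an open subset. By Harnack's inequality and the identity theorem, they converge to $1-\tau$ on all of $\Cp$. Their representing measures therefore converge vaguely to $1-\tau$ times Lebesgue measure.

The representing measure of $H_t$ is the image of $\xi^2\mu(\dd\xi)/(t^2g(t)\eta(t))$ under $\xi\mapsto(\xi+d_\nu-t)/\eta(t)$. Evaluating it on $(0,s]$, where $\xi\sim t$, gives $\mu^*\approx_\eta(1-\tau)\cdot g$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}}
\label{app:main}

\subsection{The Inverse Gamma Law, and the Power Law for $a>1$}

For (a), apply Theorem~\ref{thm:general} with $\nu=\rho$ and $g=Cx^{-1-b}$. Each side of the asserted equivalence implies $m<\infty$. We have $k^*=c_+m^ax^{-1-a}$ and $\eta\asymp x^{2-a}+x^{1-b}$, and $\mu^*$ is the dilation of $\mu$ by $r/(a-1)$. The criterion is then the one stated.

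The inverse of a free product of positive operators is a free product of their inverses, so $(\mu\boxtimes\rho)^\vee=\check\mu\boxtimes h$. The law at zero is thus equivalent to $\check\mu\boxtimes h\sim g$. Apply Theorem~\ref{thm:general}, with $m_h=1$ and $v_h=(1+\kappa/2)/r$. By \eqref{eq:isotropic}, the function $k^*$ there is asymptotic to the one in Theorem~\ref{thm:main}. The measure $\check\mu^*$ is the translate of $\check\mu$ by $\check mv_h$, which accounts for the factor $e^{-q\check mv_h}$.

\subsection{The Power Law for $a<1$}

From now on $\nu=\rho$. For $a<1$, put $A=\pi c_+/\sin\pi a$. Powers and logarithms take their principal values.

\begin{lemma}
\label{lem:rho}
Let $\zeta\to\infty$, either along the negative axis or with $\Im\zeta\ge1/|\zeta|$. If $a<1$, then $T_\rho(\zeta)\sim-A(-\zeta)^{-a}$. If $a=1$, then $\zeta T_\rho(\zeta)=c_+\log(-\zeta)+c_0+o(1)$ for a real constant $c_0$.
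\end{lemma}
\begin{proof}
We have
\begin{equation}
\label{eq:exact}
\int_0^\infty\frac{t^{-a}\,\dd t}{\zeta-t}=-\frac{\pi(-\zeta)^{-a}}{\sin\pi a}\quad(a<1),\qquad
\zeta\int_1^\infty\frac{t^{-1}\,\dd t}{\zeta-t}=\log(1-\zeta).
\end{equation}
Subtract $c_+$ times the corresponding measure from $t\rho(\dd t)$. By \eqref{eq:isotropic}, the remainder $\varsigma$ is finite on bounded sets and has density $O(t^{-a-\epsilon})$ near infinity. We may assume that $a+\epsilon<1$ when $a<1$.

The interval $[|\zeta|/2,2|\zeta|]$ contributes $O(|\zeta|^{-a-\epsilon}\log|\zeta|)$ to $\int(\zeta-t)^{-1}\varsigma(\dd t)$. Off this interval, $|\zeta-t|\ge(|\zeta|+t)/3$. The rest of the integral is therefore $O(|\zeta|^{-a-\epsilon})$ if $a<1$. If $a=1$, it equals $(\varsigma((0,\infty))+o(1))/\zeta$ by dominated convergence.
\end{proof}

\emph{Necessity.} Suppose that $\chi\sim Cx^{-1-b}$. Let $z\to-\infty$ and put $\theta=-T_\chi(z)$. Lemma~\ref{lem:sector} gives $|w|=O(|z|)$, so $\theta\sim A|w|^{-a}\ge c|z|^{-a}$. If $b>a$, the tail of $\chi$ would give $\theta=o(|z|^{-a})$. Hence $b\le a$, and $\theta\sim A'|z|^{-b}$ with $A'=\pi C/\sin\pi b$. Then
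\[
|u|=\frac{|z|(1/\theta-1)}{|w|}\sim\Bigl(\frac{A'}\theta\Bigr)^{1/b}\,\frac1\theta\,\Bigl(\frac\theta A\Bigr)^{1/a}=\Bigl(\frac D\theta\Bigr)^{1/b'}.
\]
Since $\theta=-T_\mu(u)$ and $u$ tends continuously to $-\infty$, we get $-T_\mu(-s)\sim Ds^{-b'}$. This is the stated condition.

\emph{Sufficiency.} Note that $b<b'\le1$. The functions $\zeta\mapsto s^{b'}T_\mu(s\zeta)$ converge on the negative axis as $s\to\infty$. They are locally bounded on $\mathbb C\setminus[0,\infty)$, since $|T_\mu(\zeta)|\le K|T_\mu(-|\zeta|)|$ on closed sectors avoiding the positive axis. By Vitali's theorem, $T_\mu(\zeta)\sim-D(-\zeta)^{-b'}$ and $B_\mu(\zeta)\sim(-\zeta)^{b'-1}/D$ on such sectors. Define
\[
\Theta=\log A'-b(\log x-i\pi),\qquad \omega_0=i\pi+\frac{\log D-\Theta}{b'} .
\]
Then $\Im\omega_0=\pi(1-b/b')\in(0,\pi)$. For small $\epsilon>0$, let $\mathcal K=\{e^\omega:|\omega-\omega_0|\le\epsilon\}\subset\Cp$. For $u=e^\omega\in\mathcal K$ and $w=xB_\mu(u)$,
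\[
\log w=\log(x/D)-(1-b')(\omega-i\pi)+o(1)=i\pi+\frac{\log A-\Theta}a-(1-b')(\omega-\omega_0)+o(1).
\]
The second equality uses the definitions of $b'$ and $D$. Thus $|w|\asymp x^{b/a}$. Also $\Im w\ge cx/|u|\ge c$ by \eqref{eq:pick}, because $|u|\asymp x^{b/b'}$. Lemma~\ref{lem:rho} gives $B_\rho(w)\sim(-w)^{a-1}/A$, and so
\[
\log\Phi_x(u)=\log(x/A)-(1-a)(\log w-i\pi)+o(1)=\omega_0+(1-a)(1-b')(\omega-\omega_0)+o(1).
\]
Since $0\le(1-a)(1-b')<1$, Lemma~\ref{lem:fixed} applies for large $x$. At the fixed point, $T_\mu(u_x)=-e^\Theta(1+O(\epsilon))$. By \eqref{eq:density}, $f(x)=Cx^{-1-b}(1+O(\epsilon))$. As $\epsilon$ is arbitrary, this proves (c).

\subsection{The Power Law for $a=1$}

\emph{Sufficiency.} Dilate so that $m=1$, and let
\[
\mathcal K=\Bigl\{u:\ \tfrac12\le\frac{c_+|u|\log x}x\le2,\quad \pi-1\le(\log x)\arg u\le\pi+1\Bigr\}.
\]
A point $u=\xi+iy\in\mathcal K$ has $y\asymp\xi/\log\xi$. By hypothesis, subintervals of $[\xi/2,2\xi]$ of length $y$ have mass $o(y\xi^{-2}/\log\xi)$. Summing over them, $[\xi/2,2\xi]$ contributes $o(\log\log\xi/\log\xi)$ to $R_\mu(u)$ and $o(1/\log\xi)$ to its imaginary part. By \eqref{eq:far} and $m<\infty$, the complement contributes $o(1)$ and $o(y/\xi)$. Hence
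\[
R_\mu(u)=o(1),\qquad \Im R_\mu(u)=o(1/\log x).
\]
So $w=xB_\mu(u)\sim x$, and $\Im w\ge c$ by \eqref{eq:pick}. Lemma~\ref{lem:rho} gives $wT_\rho(w)=c_+(\log x-i\pi)+c_0+o(1)$, and therefore
\begin{equation}
\label{eq:logB}
|B_\rho(w)|\sim\frac1{c_+\log x},\qquad \arg B_\rho(w)\sim\frac\pi{\log x}.
\end{equation}
Thus $\Phi_x$ maps $\mathcal K$ into its interior. At the fixed point, $T_\mu(u_x)=(1+R_\mu(u_x))/u_x$ has modulus asymptotic to $c_+(\log x)/x$ and argument asymptotic to $-\pi/\log x$. By \eqref{eq:density}, $f(x)\sim c_+x^{-2}$.

\emph{Necessity.} Suppose that $\chi\sim Cx^{-2}$. As $z\to-\infty$, the identity $T_\chi(z)=T_\rho(w)$ gives $Cz^{-1}\log|z|\sim c_+w^{-1}\log|w|$. Hence $w/z\to c_+/C$, and $m=C/c_+$ by Lemma~\ref{lem:sector}. Dilate so that $m=1$.

Let $z=x+iy$ with $x/\log x\le y\le x$. Near infinity, $t\chi(\dd t)$ has density $(c_++o(1))/t$. Compare with the second integral in \eqref{eq:exact}, and use $\Im\frac z{z-t}=-ty/|z-t|^2$. This gives
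\[
zT_\chi(z)=c_+\log(1-z)+o(\log x),\qquad \Im(zT_\chi(z))=c_+\arg(1-z)+o(1).
\]
At $y=x$ we have $w\sim z$. Whenever $|w-z|\le x/4$, we have $\Im w\ge y/2$, so Lemma~\ref{lem:rho} and $T_\rho(w)=T_\chi(z)$ again force $w\sim z$. By continuity, $w\sim z$ on the whole segment.

Now take $y=x/\log x$. Both $B_\rho(w)$ and $B_\chi(z)$ then satisfy the estimates in \eqref{eq:logB}. By \eqref{eq:sub}, $B_\mu(u)\to1$ and $\Im B_\mu(u)=o(1/\log x)$. Also, $u=\xi+iy'$ with $\xi\sim x/(c_+\log x)$ and $y'\sim(1+\pi)\xi/\log\xi$. From \eqref{eq:BR},
\[
\frac{\xi^2}{2y'}\,\mu\bigl((\xi,\xi+y']\bigr)\le-\Im R_\mu(u)=o(1/\log\xi).
\]
By continuity in $x$, $\xi$ takes all large values. This proves (b) and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

For (a), take $b=a$ in Theorem~\ref{thm:main}. When $a>1$, we have $\eta(t)t^{-1-a}\asymp t^{1-2a}$, so the tail bound gives the local condition with $\ell=0$. When $a=1$, the tail bound gives both the local condition and $m<\infty$. The case $a<1$ is stated in the theorem.

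For (b), the hypothesis implies that $\check\mu$ has finite variance. Take $g=k^*$. Then $\tau=1$ and $\eta(y)g(y)\asymp y^{1+2a+2\kappa}e^{-2ry/\check m}$, so the hypothesis also gives the local condition.

For (c), let $t_n=2^n$ for $n\ge1$. If $a>1$, give $t_n$ a mass proportional to $t_n^{1-2a}$. The tail is then $O(t^{1-2a})$. The gaps between atoms force $\ell=0$ in \eqref{eq:resolution}, while the intervals containing an atom rule out $\ell=0$. If $a=1$, masses proportional to $1/(t_n\log^2t_n)$ violate the local condition directly.

At zero, let $\check\mu$ give $t_n$ the mass $t_n^{1+2a+2\kappa}e^{-2rt_n}$ for all large $n$. Place the remaining mass at one point, chosen so that $\check m=1$. For any $g$, the criterion and the gaps force $\tau=1$, and the atoms then violate the local condition. So no inverse Gamma law holds. \qed

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

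We first count the $y_i$ in the two tails, and then compare these counts with those of $M_N$.

\subsection{Tail Counts for Identity Covariance}

As in \cite{BGP,Lambert}, we express marginal densities through ratios of partition functions.

\begin{lemma}
\label{lem:marginals}
For large $N$, the density of $y_1$ under \eqref{eq:ensemble} is at most $Ky^{a-1}e^{-ry/2}$. Let $I_N=(s_N,\infty)$ with $s_N\to\infty$, or $I_N=(0,s_N)$ with $s_N\to0$. If $\liminf Nh(I_N)>0$, then for each fixed $j$,
\[
\mathbb P(y_1,\dots,y_j\in I_N)\sim h(I_N)^j .
\]
\end{lemma}
\begin{proof}
Put $\theta=\kappa/(2N)$. Let $\E_{n,\alpha}$ denote expectation for $n$ particles $y_1',\dots,y_n'$ with weight $y^{\alpha-1}e^{-ry}$ and repulsion exponent $2\theta$. By the Laguerre form of Selberg's integral \cite[Chapter 4]{Forrester}, the partition function is
\[
Z_n(\alpha,r)=r^{-n\alpha-\theta n(n-1)}\prod_{l=0}^{n-1}\frac{\Gamma(\alpha+l\theta)\,\Gamma(1+(l+1)\theta)}{\Gamma(1+\theta)} .
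\]
We need only $n=N-O(1)$ and $a\le\alpha\le a+O(1/N)$. In this range the formula gives
\begin{equation}
\label{eq:ratios}
\frac{Z_{n-1}(\alpha,r)}{Z_n(\alpha,r)}\to c_-,\qquad
\frac{Z_n(\alpha+2\theta,r)}{Z_n(\alpha,r)}\to r^{-\kappa}\frac{\Gamma(r)^2}{\Gamma(a)^2}=\frac{c_+}{c_-},
\end{equation}
where the second product telescopes. The partial derivatives of $\log Z_n$ are $O(N)$ near $(a,r)$, and $1+y+1/y\le e^{2y}/y$. So for each fixed $L>0$,
\begin{equation}
\label{eq:expmoment}
\E_{n,\alpha}\prod_l(1+y_l'+1/y_l')^{L/N}\le\frac{Z_n(\alpha-L/N,\,r-2L/N)}{Z_n(\alpha,r)}=O(1).
\end{equation}
The marginal density of $j$ particles is
\begin{equation}
\label{eq:marginal}
\frac{Z_{n-j}(\alpha,r)}{Z_n(\alpha,r)}\prod_{i\le j}y_i^{\alpha-1}e^{-ry_i}\prod_{i<i'\le j}|y_i-y_{i'}|^{2\theta}\ \E_{n-j,\alpha}\prod_{i\le j}\prod_l|y_i-y_l'|^{2\theta}.
\end{equation}
Take $j=1$, and use $|y-y'|\le(1+y)(1+y')$ with \eqref{eq:expmoment}. This proves the density bound for all the ensembles under consideration.

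Now take $n=N$ and $\alpha=a+2\theta$. From each $|y_i-y_l'|$, factor out $y_i$ if $s_N\to\infty$, and $y_l'$ if $s_N\to0$. In the second case, absorb these factors by raising $\alpha$ to $\alpha+2j\theta$. By \eqref{eq:ratios}, on $I_N^j$ the density \eqref{eq:marginal} equals $(1+o(1))\,\E e^W\prod_{i<i'}|y_i-y_{i'}|^{2\theta}$ times
\[
\prod_ic_-\,y_i^{a+\kappa-1+O(1/N)}e^{-ry_i}\qquad\text{or}\qquad\prod_ic_+\,y_i^{a-1+2\theta},
\]
respectively. Here $W=2\theta\sum_{i,l}\log|1-(y_l'/y_i)^{\pm1}|$, with the sign $+$ in the first case.

Each $\log y_l'$ has density at most $Ke^{-a|t|}$. Moreover,
\[
\int\bigl|\log|1-e^{\pm(t-t_0)}|\bigr|\,e^{-a|t|}\,\dd t\to0\qquad\text{as }\pm t_0\to\infty .
\]
Hence $\E|W|\to0$ uniformly on $I_N^j$. Since $\E e^{2W}=O(1)$ by \eqref{eq:expmoment}, we get $\E e^W\to1$ uniformly.

Finally, integrate over $I_N^j$ after substituting $y_i=s_N+t_i$ or $y_i=s_Nt_i$. The hypothesis gives $|\log s_N|=O(\log N)$. So the factors with exponent $O(1/N)$ tend to $1$ for almost every $(t_i)$, and they grow at most polynomially in the $t_i$. Dominated convergence and \eqref{eq:isotropic} finish the proof.
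\end{proof}

The number of $y_i$ in $I_N$ therefore has $j$-th factorial moment asymptotic to $(Nh(I_N))^j$. It is asymptotically Poisson if $Nh(I_N)$ has a finite positive limit. If $Nh(I_N)\to\infty$, its ratio to $Nh(I_N)$ tends to $1$ in probability, by Chebyshev's inequality.

\subsection{Including the Covariance}

\begin{lemma}[\textsc{Comparison of Counts}]
\label{lem:compare}
Let $S$ be symmetric, with spectrum in $[1/L,L]$ and $\tr S=N$, and put $v=N^{-1}\tr S^2-1$. Let $Y$ be a positive diagonal matrix and let $x>0$. Let $P$ be the projection onto the $n$ coordinates with $Y_{ii}>x/(2L)$, and put $Y_0=(I-P)Y$. For a sufficiently large $K=K(L)$, define
\[
\phi_\pm=1+\frac{vN}{(N-1)(N+2)}\frac{\tr Y_0}x\pm K\Bigl(\frac{\tr Y_0^2}{Nx^2}+\sqrt{\frac{n+\log N}N}\Bigr),
\]
and suppose that $\phi_+\le2$. If $O$ is Haar orthogonal, then with probability at least $1-2/N$, the number of eigenvalues of $S^{1/2}OYO^\top S^{1/2}$ above $x$ lies between $\#\{i:\phi_-Y_{ii}>x\}$ and $\#\{i:\phi_+Y_{ii}>x\}$.
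\end{lemma}
\begin{proof}
Put $V=O^\top SO$ and $Q=(V^{-1}-Y_0/x)^{-1}$. Then $Q$ is positive definite and $\|Q\|\le2L$. By Sylvester's law of inertia, the required count is the number of positive eigenvalues of
\[
Y-xV^{-1}=PY-xQ^{-1}.
\]
This equals the number of eigenvalues above $x$ of $Q^{1/2}PYQ^{1/2}$, and hence of $Y^{1/2}PQPY^{1/2}$. Coordinates outside the range of $P$ satisfy $\phi_\pm Y_{ii}\le x$. So it suffices to show that $\phi_-P\preceq PQP\preceq\phi_+P$.

The law of $Q$ is invariant under conjugation by orthogonal maps of the range of $P$. Thus $\E PQP$ is a multiple of $P$. To find the multiple, expand
\[
Q=V+\frac{VY_0V}x+\frac{VY_0QY_0V}{x^2}.
\]
We have $\E V_{ii}=1$, $\E V_{ii}^2=1+2v/(N+2)$ and $\sum_l\E V_{il}^2=1+v$. Hence $\E V_{il}^2=vN/((N-1)(N+2))$ for $l\ne i$. For a coordinate $i$ in the range of $P$, this gives
\[
\E Q_{ii}=1+\frac{vN}{(N-1)(N+2)}\frac{\tr Y_0}x+O\Bigl(\frac{\tr Y_0^2}{Nx^2}\Bigr).
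\]

Since $S$ commutes with a reflection, we may take $O$ to be Haar on $SO(N)$. For a unit vector $e$, the resolvent identity shows that $O\mapsto e^\top Qe$ is $8L^3$-Lipschitz in the Hilbert--Schmidt norm. Concentration on $SO(N)$ \cite[Theorem 4.4.27]{AGZ} gives
\[
\mathbb P\bigl(|e^\top(Q-\E Q)e|>t\bigr)\le2\exp(-c_LNt^2).
\]
Take a union bound over a $1/4$-net, of size at most $9^n$, of the unit sphere in the range of $P$. This yields $\|P(Q-\E Q)P\|\le K\sqrt{(n+\log N)/N}$ with probability at least $1-2/N$.
\end{proof}

We apply Lemma~\ref{lem:compare} conditionally on the $y_i$. Fix a small $\epsilon>0$.

\emph{Large eigenvalues.} Put $m_N=N^{-1}\tr\Sigma_N$, so that $m_N\to m$. Take $S=\Sigma_N/m_N$, $Y=\operatorname{diag}(1/y_i)$ and $x=x_N/m_N$. Each of $n/N$, $\tr Y_0/(Nx)$ and $\tr Y_0^2/(Nx^2)$ is at most a constant times $N^{-1}\sum_i\min(1/(xy_i),1)$. The mean of this quantity tends to zero by the density bound in Lemma~\ref{lem:marginals}. So $\phi_\pm\to1$ in probability. With probability tending to one, $\mathcal N_N^+(x_N)$ therefore lies between the numbers of $y_i$ in the two intervals $I_N=(0,(1\pm\epsilon)/x)$. For these intervals,
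\[
Nh(I_N)\sim(1\pm\epsilon)^aE_N^+(x_N).
\]

\emph{Small eigenvalues.} Apply the lemma to $M_N^{-1}/\check m_N$, with $S=\Sigma_N^{-1}/\check m_N$, $Y=\operatorname{diag}(y_i)$ and $x=1/(\check m_Nx_N)$. Then $v\to\check v$ and $x\to\infty$. Also $x=O(\log N)$, since $E>0$. The density bound gives
\[
\E n/N=O(e^{-cx}),\qquad \E\tr Y_0^2/N=O(1),\qquad \E\tr(PY)/N\to0 .
\]
By homogeneity of \eqref{eq:ensemble}, $\tr Y$ has the Gamma law with shape $Na+\kappa(N+1)/2$ and rate $r$. Hence $\tr Y_0/N\to1$ in probability. It follows that $x(\phi_\pm-1)\to\check v$ in probability. With probability tending to one, $\mathcal N_N^-(x_N)$ therefore lies between the numbers of $y_i$ in the two intervals $I_N=(x-\check v\pm\epsilon,\infty)$. For these intervals,
\[
Nh(I_N)\sim e^{\mp r\epsilon}E_N^-(x_N).
\]

In both cases, apply the consequences of Lemma~\ref{lem:marginals} to the two bounding counts and let $\epsilon\to0$. This proves (a) and (b). The Fr\'echet and Gumbel limits follow from $\mathbb P(\mathcal N_N^\pm(x_N)=0)\to e^{-E}$. \qed

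\end{document}
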